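# Impulse Control of Brownian Motion: A Short Proof for the Constrained Average Cost Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inventory moves as a Brownian motion with constant drift, must stay nonnegative, and incurs a linear holding cost. It can be raised or lowered for a positive fixed cost plus a nonnegative proportional cost. Ormeci, Dai, and Vande Vate (2008) showed that a control band policy minimizes the long-run average cost when either the inventory level or the adjustment sizes are bounded, and that the band is given by the unique solution of an explicit system of equations. We give a short, self-contained proof of both results, with all the bounds imposed at once. One application of the intermediate value theorem produces the band together with its multipliers. One pair of integral inequalities then gives both the optimality of the band and the uniqueness of the solution. The test function is bounded, so the band is also optimal almost surely.

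*Subject classifications:* inventory/production: stochastic; dynamic programming/optimal control: impulse control.

## 1. Introduction and Motivation

Consider a warehouse whose stock drifts randomly and may never run out. Holding stock is expensive, and so is each emergency delivery or removal. The building has finite capacity, and a truck can carry only so much. A natural rule is to raise the stock to a level $q$ when it reaches zero and to lower it to a level $Q$ when it reaches a ceiling $S$. This rule is the control band policy $\{q,Q,S\}$.

Harrison et al. (1983) proved that such a rule is optimal for a Brownian inventory under discounting. Ormeci et al. (2008) treated the average cost criterion. Their Theorem 1 allows a bound on the inventory level, and their Theorem 2 allows bounds on the adjustment sizes. Each characterizes the optimal band as the unique solution of explicit equations. Their argument solves three equations in succession for a fixed multiplier and then searches for the multiplier, with the existence proofs placed in an electronic companion. They handle size bounds by Lagrangian relaxation and write this out for downward adjustments only. Their final section states, without proof, the result with all bounds present.

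Later proofs cover more general costs and dynamics, but without these bounds. Dai and Yao (2013) allow convex holding costs, and the solution of the free boundary problem is the main technical part of their paper. Cao and Yao (2018) allow a controlled drift and solve that problem by varying two parameters, using a series of monotonicity and limit lemmas. Cao et al. (2025) extend the controlled-drift model to negative states. When only upward adjustments are allowed, Helmes et al. (2017) find the thresholds by minimizing a ratio.

Our proof differs from the earlier two-sided proofs in three ways.

First, we do not solve for the thresholds. We define them as optimizers of two cost-per-unit ratios, which leaves a single scalar equation with a continuous left side. We never need to know how a threshold depends on a parameter. The bounds merely restrict the ranges of optimization, and the multipliers appear in the first-order conditions.

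Second, the two inequalities that verify optimality also prove uniqueness.

Third, we continue the marginal value function past $S$ until it reaches zero, and cut it off there. The resulting test function is bounded. This removes the separate argument that Ormeci et al. (2008) and Dai and Yao (2013) need for policies under which the inventory grows.

Several ingredients are not new. The lower bound method, and the reading of the fixed costs as areas under the marginal value function, come from Harrison et al. (1983) and Ormeci et al. (2008). The explicit equations and the function $f$ in Lemma 1 are from the latter paper. Unimodality of the marginal value function is also central in Cao and Yao (2018). Passing between a ratio and a difference is the standard device of fractional programming (Dinkelbach 1967), and Lemma 2(b) is an instance of the bathtub principle (Lieb and Loss 2001). Pathwise criteria for ergodic impulse control were studied by Jack and Zervos (2006). Our proof relies on none of these results, only on calculus and basic stochastic calculus.

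In §2, we state the problem and the theorem. Section 3 gives the lower bound. In §4, we show that every solution of the equations yields an optimal band, and in §5, that there is exactly one solution. Section 6 concludes.

## 2. Impulse Control of Brownian Motion

Let $X_t=x+\mu t+\sigma B_t$, where $B$ is a standard Brownian motion with respect to a given filtration, $x,\mu\in\mathbb R$, and $\sigma>0$. Write
$$\beta=2\mu/\sigma^2,\qquad \Gamma f=\tfrac12\sigma^2f''+\mu f'.$$
Fix costs $h,K,L>0$ and $k,l\ge0$, and bounds $M,u,d\in(0,\infty]$.

A policy $\varphi=\{(T_n,\xi_n),\,n\ge0\}$ consists of stopping times $0=T_0\le T_1\le\cdots$ that tend to infinity, and adjustments $\xi_n$ that are known at time $T_n$. (Infinitely many nonzero adjustments in finite time would have infinite cost.) The inventory is $Z_t=X_t+\sum_{T_n\le t}\xi_n$. The policy is *feasible* if, almost surely, $0\le Z_t\le M$ for all $t$ and $-d\le\xi_n\le u$ for all $n\ge1$. As in Ormeci et al. (2008), the initial adjustment $\xi_0$ is unrestricted and free.

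An adjustment $\xi$ costs $\phi(\xi)=K+k\xi$ if $\xi>0$ and $\phi(\xi)=L-l\xi$ if $\xi<0$, with $\phi(0)=0$. The cumulative cost and the average cost are
$$C_t=\int_0^t hZ_r\,dr+\sum_{n\ge1:\,T_n\le t}\phi(\xi_n),\qquad \mathrm{AC}(x,\varphi)=\limsup_{t\to\infty}\frac{\mathbb E_x[C_t]}{t}.\tag{1}$$

For $0<q\le Q<S$, the *control band policy* $\{q,Q,S\}$ moves the inventory to $q$ whenever it is at or below $0$, and to $Q$ whenever it is at or above $S$. After the first adjustment at a positive time, the times between adjustments are exit times from $(0,S)$ started at $q$ or $Q$, so $T_n\to\infty$. Thus the policy is feasible if $q\le u$, $S-Q\le d$, and $S\le M$.

The optimal band is described by six unknowns: $s>0$, $Q\ge\Delta\ge0$, and multipliers $\lambda,\eta,\tau\ge0$. Put
$$q=Q-\Delta,\qquad S=Q+s,\qquad \kappa=k+\eta+l+\tau.$$
If $\mu\ne0$, set $H=hs/\mu+\lambda$. The equations are
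$$L-\tau d=H\Big(\frac{s}{1-e^{-\beta s}}-\frac1\beta\Big)-\frac{hs^2}{2\mu},\tag{2}$$
$$\kappa=H\,\frac{e^{\beta\Delta}-1}{1-e^{-\beta s}}-\frac{h\Delta}{\mu},\tag{3}$$
$$K-\eta u=H\,\frac{e^{\beta Q}-e^{\beta\Delta}-\beta q}{\beta(1-e^{-\beta s})}-\frac{h(Q^2-\Delta^2)}{2\mu}-\kappa q.\tag{4}$$
If $\mu=0$, they are
$$L-\tau d=\frac{hs^3}{6\sigma^2}+\frac{\lambda s}{2},\tag{5}$$
$$\kappa=\frac{h\Delta(\Delta+s)}{\sigma^2}+\frac{\lambda\Delta}{s},\tag{6}$$
$$K-\eta u=\frac{h(Q^3-\Delta^3)}{3\sigma^2}+\Big(\frac{hs}{2\sigma^2}+\frac{\lambda}{2s}\Big)(Q^2-\Delta^2)-\kappa q.\tag{7}$$
In both cases we require
$$q\le u,\qquad s\le d,\qquad S\le M,\tag{8}$$
$$\eta(u-q)=\tau(d-s)=\lambda(M-S)=0.\tag{9}$$
We use the convention $0\cdot\infty=0$, so the multiplier of an infinite bound is zero. Requiring $s>0$ loses nothing: at $s=0$, (9) gives $\tau=0$, and (2) (as a limit) or (5) would give $L=0$.

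**Theorem 1.** *Let $\mu\in\mathbb R$, $\sigma,h,K,L>0$, $k,l\ge0$, and $M,u,d\in(0,\infty]$.*

(a) *The system formed by (8), (9), and either (2)–(4) if $\mu\neq0$ or (5)–(7) if $\mu=0$, has exactly one solution with $s>0$, $Q\ge\Delta\ge0$, and $\lambda,\eta,\tau\ge0$. This solution has $q>0$.*

(b) *The corresponding control band policy $\varphi^*=\{q,Q,S\}$ is feasible and optimal. For every initial state $x$ and every feasible policy $\varphi$,*
$$\mathrm{AC}(x,\varphi)\ge\mathrm{AC}(x,\varphi^*)=g,\qquad\text{where}\quad g=\frac{h(Q+S)}2+\mu\Big(l+\frac Ls\Big)+\frac{\sigma^2\lambda}{2s}.\tag{10}$$
*Moreover, $\liminf_{t\to\infty}C_t/t\ge g$ almost surely under $\varphi$, and $C_t/t\to g$ almost surely under $\varphi^*$.*

Expanding $H$ gives the equations in the form printed by Ormeci et al. (2008). The case $u=d=\infty$ is their Theorem 1. The case $M=\infty$ is their Theorem 2, in which our $\tau$ is called $\lambda$. The general case is the statement in their §7.

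## 3. Lower Bound

In this section, we record the usual verification argument, which is especially short for a bounded test function.

**Proposition 1.** *Let $V:\mathbb R\to\mathbb R$ be bounded. Suppose that its restriction to $[0,M]$ has a bounded Lipschitz derivative and is twice continuously differentiable except at finitely many points. Suppose also that, for a constant $g$,*
$$\Gamma V(y)\le hy-g\quad\text{for all but finitely many }y\in[0,M],\tag{11}$$
$$V(y+\xi)-V(y)\le\phi(\xi)\quad\text{for all real }y\text{ and }\xi\text{ with }-d\le\xi\le u.\tag{12}$$

(a) *Every feasible policy has $\mathrm{AC}(x,\varphi)\ge g$ and $\liminf C_t/t\ge g$ almost surely.*

(b) *Let $\{q,Q,S\}$ be a feasible band. If equality holds in (11) on $(0,S)$, and in (12) for the moves $0\to q$ and $S\to Q$, then this band has $\mathrm{AC}=g$ and $C_t/t\to g$ almost surely.*

**Proof.** Itô's formula holds in its usual form for functions with Lipschitz derivative (Karatzas and Shreve 1991, §§3.6–3.7). Apply it between adjustments, using (11), and apply (12) at each adjustment with $n\ge1$. This gives
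$$C_t\ge gt+V(Z_t)-V(x+\xi_0)-N_t,\qquad N_t=\sigma\int_0^tV'(Z_r)\,dB_r,\tag{13}$$
with equality in case (b). Because $V'$ is bounded, $\mathbb E_x[N_t]=0$ and $N_t/t\to0$ almost surely. Because $V$ is bounded, both parts follow on dividing by $t$. □

## 4. Control Band Policies

In this section, we restate the equations in terms of a marginal value function $w$ and use $w$ to build a test function.

Let $w$ be any solution of $\Gamma w=h$ on $\mathbb R$. Then $(e^{\beta y}w')'=2he^{\beta y}/\sigma^2>0$, so $w$ has the following *valley property*:

> If $w'(y)\le0$, then $w'<0$ to the left of $y$. If $w'(y)\ge0$, then $w'>0$ to the right of $y$.

Integrating $\Gamma w=h$ once gives a constant $g$ such that
$$\tfrac12\sigma^2w'(y)+\mu w(y)=hy-g.\tag{14}$$
The difference of two solutions has derivative $ce^{-\beta y}$ for some constant $c$, so it is constant or strictly monotone.

Call $(w,q,Q,S)$ a *fitted band* if $\Gamma w=h$, $0<q\le Q<S$,
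$$\int_0^q(w-k)=K,\qquad\int_Q^S(-l-w)=L,\tag{15}$$
and the numbers
$$\eta=w(q)-k,\qquad\tau=-l-w(Q),\qquad\lambda=w(Q)-w(S)\tag{16}$$
are nonnegative and satisfy (8) and (9) with $s=S-Q$.

**Lemma 1.** *The solutions of the system in Theorem 1(a) correspond one-to-one to fitted bands.*

**Proof.** The unique solution of $\Gamma f=h$ with $f(0)=0$ and $f(s)=-\lambda$ is
$$f(z)=\frac{hz}\mu-H\,\frac{1-e^{-\beta z}}{1-e^{-\beta s}}\quad(\mu\ne0),\qquad f(z)=\frac{hz(z-s)}{\sigma^2}-\frac{\lambda z}s\quad(\mu=0).$$
So $\Gamma w=h$ and the last two equations in (16) together say exactly that $w(y)=-l-\tau+f(y-Q)$. By (9), $\tau s=\tau d$ and $\eta q=\eta u$. The three remaining equations in (15) and (16) therefore read
$$L-\tau d=-\int_0^sf,\qquad\kappa=f(-\Delta),\qquad K-\eta u=\int_{-Q}^{-\Delta}f-\kappa q.$$
Substituting $f$ gives (2)–(4) or (5)–(7). Finally, $q=0$ is impossible in a solution, because it would give $\eta=0$ and then $K=0$. □

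A fitted band has $w(S)\le w(Q)\le0\le w(q)$. We cut $w$ off where it returns to zero, or at $M$ if that comes first:
$$R=\sup\{y\in[S,M]:w(y)\le0\},\qquad v=w\,1_{[0,R]}.$$

**Lemma 2.** *Let $(w,q,Q,S)$ be a fitted band.*

(a) *We have $w'<0$ on $[0,Q]$ and $R<\infty$. If $R<M$, then $w(R)=0$ and $w'>0$ on $[R,\infty)$.*

(b) *For every bounded interval $I\subset\mathbb R$,*
$$\int_I(v-k)\le K\quad\text{if }|I|\le u,\tag{17}$$
$$\int_I(-l-v)\le L\quad\text{if }|I|\le d.\tag{18}$$
*Equality in (17) requires $I\supseteq(0,q)$, and equality in (18) requires $I\supseteq(Q,S)$.*

**Proof.** (a) Because $w(S)\le w(Q)$, the mean value theorem and the valley property give $w'<0$ on $[0,Q]$ and $w<w(Q)$ on $(Q,S)$. If $S=M$, then $R=M$ and we are done.

If $S<M$, then $\lambda=0$, so $w(S)=w(Q)$. Rolle's theorem and the valley property give $w'>0$ on $[S,\infty)$. The function $w$ cannot stay nonpositive there, because it would then be bounded, and (14) would force $w'\to\infty$. This proves (a).

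(b) The shape of $w$ just found, together with $w(Q)\le0\le w(q)$, shows that

- $v>w(q)$ on $[0,q)$, and $v\le w(q)$ elsewhere;
- $v<w(Q)$ on $(Q,S)$, and $v\ge w(Q)$ outside $[Q,S]$.

If $|I|\le u$, then $\eta|I|\le\eta q$ by (9), so
$$\int_I(v-k)=\int_I\big(v-w(q)\big)+\eta|I|\le\int_0^q\big(w-w(q)\big)+\eta q=K.$$
If $|I|\le d$, then $\tau|I|\le\tau s$ by (9), so
$$\int_I(-l-v)=\int_I\big(w(Q)-v\big)+\tau|I|\le\int_Q^S\big(w(Q)-w\big)+\tau s=L.$$
The strict inequalities in the two bullets give the equality cases. □

**Proposition 2.** *Every fitted band satisfies the conclusions of Theorem 1(b).*

**Proof.** The band is feasible by (8). Take $g$ from (14) and let $V(y)=\int_0^yv$. By Lemma 2(a), $V$ is bounded and has the smoothness required in Proposition 1.

On $(0,R)$, (14) gives equality in (11). For $R<y<M$,
$$\Gamma V(y)=0<\tfrac12\sigma^2w'(R)=hR-g<hy-g.$$
Inequalities (17) and (18) give (12), and (15) gives equality for the two moves of the band. Thus both parts of Proposition 1 apply.

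Integrating (14) over $[Q,S]$ gives $-\frac12\sigma^2\lambda-\mu(L+ls)=s\big(h(Q+S)/2-g\big)$, which is the formula in (10). □

**Remark.** Ormeci et al. (2008) also write the objective as $\limsup_n\mathbb E_x[C^{(n)}/T_n]$, where the $T_n$ are finite and $C^{(n)}$ is the cost through adjustment $n$. The band is optimal in this sense too. Inequality (13) remains valid when stopped at adjustment $n$, so Fatou's lemma gives the lower bound $g$.

Under the band, $C^{(n)}/T_n\to g$ almost surely, and $C^{(n)}/T_n\le hS+(K+kq+L+ls)\,n/T_n$. By convexity,
$$\Big(\frac{n-1}{T_n}\Big)^2\le\frac1{n-1}\sum_{i=2}^n(T_i-T_{i-1})^{-2}.$$
The exit times from $(0,S)$ started at $q$ and $Q$ have finite negative moments. Hence $C^{(n)}/T_n$, $n\ge2$, is bounded in $L^2$, and its expectation tends to $g$.

## 5. Optimal Policy Parameters

It remains to show that there is exactly one fitted band. We use the freedom to add a constant to $w$ to merge the two conditions in (15) into one scalar equation.

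**Lemma 3.** *If $M<\infty$, a fitted band exists.*

**Proof.** For $\theta\ge0$, let $W_\theta$ solve $\Gamma W_\theta=h$ with $W_\theta(0)=0$ and $W_\theta'(0)=-\theta$. Then $W_\theta'(y)=W_0'(y)-\theta e^{-\beta y}$. Write $\widehat W(y)=\min_{[0,y]}W$ for the running minimum of a function $W$, and define
$$U(\theta)=\max_{0<q\le\min(u,M)}\frac{\int_0^q\widehat W_\theta-K}{q},\qquad D(\theta)=\min_{\substack{0\le Q<S\le M\\ S-Q\le d}}\frac{\int_Q^SW_\theta+L}{S-Q}.$$
Both extrema are attained, because $K,L>0$ rules out very short intervals. Both are continuous in $\theta$, because replacing $\theta$ by $\theta'$ changes each by at most $\max_{[0,M]}|W_\theta-W_{\theta'}|$.

At $\theta=0$, the valley property gives $\widehat W_0=0\le W_0$ on $[0,M]$, so $U(0)-D(0)<0$. As $\theta\to\infty$, the quantity $a=\min_{[0,M]}(-W_\theta')$ tends to infinity. Once $a>0$, we have $\widehat W_\theta=W_\theta$ on $[0,M]$. The intervals $[0,\varepsilon]$ and $[\varepsilon,2\varepsilon]$, with $\varepsilon=\min(u,d,M/2)$, then show that
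$$U(\theta)-D(\theta)\ge a\varepsilon-(K+L)/\varepsilon\longrightarrow\infty.$$
By the intermediate value theorem, there is a $\theta$ with
$$U(\theta)-D(\theta)=k+l.\tag{19}$$
Put $w=W_\theta+k-U(\theta)=W_\theta-l-D(\theta)$. Clearing denominators in the definitions of $U$ and $D$ gives, over the same ranges,
$$\max_q\int_0^q(\widehat w-k)=K,\qquad\max_{Q,S}\int_Q^S(-l-w)=L.\tag{20}$$
Choose maximizers $q$ and $[Q,S]$, and define $\eta,\tau,\lambda$ by (16). Then (8) holds. The other conditions are the first-order conditions for (20), as we now check.

*The upward adjustment.* Let $m$ minimize $w$ on $[0,M]$. By the valley property, $w$ decreases strictly on $[0,m]$, so $\widehat w(y)=w(\min(y,m))$ on $[0,M]$. Because $L>0$, we have $w(m)<-l\le k$. Because $q$ can be lowered, $\widehat w(q)\ge k$. Hence $q<m\le M$, and $\widehat w=w$ on $[0,q]$. This gives (15), $\eta\ge0$, and $w>k$ on $[0,q)$. Unless $q=u$, we can also raise $q$, and then $\eta=0$.

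*The downward adjustment.* The second integral in (20) changes at rate $-\tau$ when $Q$ is raised, and at rate $\lambda$ when the whole interval slides to the right. Raising $Q$ is always allowed, so $\tau\ge0$. Thus $w(Q)\le-l\le k$, which forces $Q\ge q>0$. Unless $s=d$, we can therefore also lower $Q$, and then $\tau=0$. Because $Q>0$, the interval can slide left, so $\lambda\ge0$. Unless $S=M$, it can also slide right, and then $\lambda=0$. □

**Lemma 4.** *If $M=\infty$, a fitted band exists.*

**Proof.** Take a fitted band for a finite capacity $M'$, and let $\varepsilon=\min(u,d,1)$. Suppose that $S>\varepsilon$. The function $A(y)=\int_y^{y+\varepsilon}w$ satisfies $\Gamma A=h\varepsilon$. By (17) and (18), $|A|\le b:=K+L+k+l$ on $[0,S-\varepsilon]$.

Dynkin's formula now bounds by $2b/(h\varepsilon)$ the mean time that $X$ takes to leave $(0,S-\varepsilon)$ from its midpoint. That mean time tends to infinity with the length of the interval, so $S$ is bounded independently of $M'$. For large $M'$ we thus have $S<M'$ and $\lambda=0$, and the band is also fitted for $M=\infty$. □

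**Lemma 5.** *There is at most one fitted band.*

**Proof.** Let $(w_i,q_i,Q_i,S_i)$, $i=1,2$, be fitted bands, with cutoffs $R_i$ and truncations $v_i$. Label them so that $\delta=w_2-w_1$ is constant or strictly decreasing. Then $w_2'\le w_1'<0$ on $[0,Q_1]$. By Lemma 2(a), either $R_2=M$, or else $R_2>Q_1$ and $w_2>0$ beyond $R_2$. In both cases,
$$v_2=w_2\ \text{ on }[0,q_1],\qquad v_2\le w_2\ \text{ on }[0,M].$$
Apply (17) and (18) for the second band to the intervals $[0,q_1]$ and $[Q_1,S_1]$. Comparing with (15) for the first band gives
$$\int_0^{q_1}\delta\le0\le\int_{Q_1}^{S_1}\delta.$$
Because $q_1\le Q_1$, this is impossible for a strictly decreasing $\delta$. So $\delta$ is constant, and the constant is zero.

Both applications of Lemma 2(b) are therefore equalities, which gives $q_1\ge q_2$ and $[Q_1,S_1]\supseteq[Q_2,S_2]$. Since $\delta=0$, we may exchange the labels, so the two bands coincide. □

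**Proof of Theorem 1.** Lemmas 3–5 show that there is exactly one fitted band. Lemma 1 then gives part (a), and Proposition 2 gives part (b). □

## 6. Concluding Remarks

The proof treats the three bounds together, and the sign of the drift plays no role in it. The case $\mu=0$ is singled out only to write the explicit formulas. For finite $M$, the proof also gives a way to compute the policy: bisection finds a root of (19), and the optimizers in (20) are then the optimal thresholds.

We have considered only the average cost criterion. Under discounting, adding a constant to $w$ no longer preserves its differential equation, so the reduction to (19) does not carry over as it stands. We make no claim about the discounted extensions stated by Ormeci et al. (2008).
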